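# A short convergence proof for LoDAdaC, with a necessary correction for heterogeneous data

Claude

*Autonomous unpublished manuscript*

## Abstract

LoDAdaC (Liu et al., 2026) is a decentralized method that combines local training, compressed communication and Adam-type steps. Its main theorem asserts a rate with leading term $1/\sqrt{nTK}$ for six optimizers, without requiring the agents to share an objective. That statement cannot be proved as printed: it fails for each of the four adaptive optimizers on a convex one-dimensional problem. We give a short, self-contained proof of a corrected statement, which has the same hypotheses and the same rate plus one explicit bias term. The bias is zero for SGD and momentum SGD, and it is zero for all six optimizers when the local objectives coincide. The proof needs two linear inequalities for the consensus error and one completed square for the descent. The same two steps give the printed rate in full generality if the agents exchange one more compressed vector per round.

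## 1 Introduction

Agents that train a model over a network can save communication by taking several local steps between exchanges and by compressing what they send. LoDAdaC does both, and it also lets each agent rescale its steps by its own gradient history.

The main result of Liu et al. (2026), their Theorem 3.2, states that $n$ agents running $T$ rounds of $K$ local steps approach stationarity at the leading rate $1/\sqrt{nTK}$. Its proof passes through seven lemmas. This raises the following question.

> **(Q)** *Is there a short proof of this rate, and in what generality does the rate hold?*

### 1.1 Contributions

We do not prove the theorem exactly as printed, because it is false. Our answer to (Q) has three parts.

1. **A short proof of the corrected theorem.** For the unchanged algorithm and hypotheses, Theorem 3.2 gives the printed rate plus a term $H$ that measures the covariance between preconditioners and local gradients. The original argument implicitly sets this covariance to zero. Whenever it is zero, we recover the original conclusions with constants that are no larger. The whole proof is Appendix A.
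2. **The extra term cannot be dropped.** Theorem 4.1 gives an instance that satisfies every printed hypothesis and on which the gradient norm never decreases.
3. **The printed rate in full generality after a small repair.** If the preconditioners are also gossiped, the printed rate holds for all six optimizers under the original assumptions (Theorem 4.2).

No lemma from the original paper, and no convergence theorem for gossip, is assumed.

### 1.2 Problem formulation and technical assumptions

The problem is

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)].
$$

Agent $i$ holds a model $x_i^t$ and computes $g_i^t=\nabla F_i(x_i^t,\xi_i^t)$ at iteration $t$. The assumptions are those of Liu et al. (2026).

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ has a finite minimum $f^*$.

**Assumption 2.** The mixing matrix $W$ is doubly stochastic and supported on the communication graph. With $J=\mathbf 1\mathbf 1^\top/n$, it satisfies $\rho:=\|W-J\|_2<1$.

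**Assumption 3.** The samples are independent and $\mathbb E_t[g_i^t]=\nabla f_i(x_i^t)$. All $g_i^t$ and all $\nabla f_i(x)$ have Euclidean norm at most $B$ and maximum norm at most $B_\infty$, where $B,B_\infty>0$.

Here $\mathbb E_t$ conditions on everything that precedes the sampling at iteration $t$.

### 1.3 Notations and definitions

Put $N=TK$, $[N]=\{0,\dots,N-1\}$ and $\Delta=f(x^0)-f^*$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The product $\circ$, powers and maxima act entrywise.

Local vectors $x_1,\dots,x_n$ form the columns of $X$. Their mean is $\bar x$, and $X_\perp=X(I-J)$. The same conventions apply to other letters.

For a random sequence $Y=(Y^t)_{t\in[N]}$, define

$$
\|Y\|_{\rm av}=\Big(\frac1N\sum_{t\in[N]}\mathbb E\|Y^t\|^2\Big)^{1/2}.
$$

For sequences indexed by rounds, the average is over $[T]$ instead. This is an $L^2$ norm, so it obeys the triangle inequality. The quantity to be bounded is

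$$
\mathsf{Err}=\|\nabla f(\bar x)\|_{\rm av}^2+\frac1n\|X_\perp\|_{\rm av}^2 .
$$

**Definition 1.1.** For $\eta\in[0,1)$, an *$\eta$-compression operator* is a possibly random map $\mathcal Q$ with $\mathbb E\|x-\mathcal Q[x]\|^2\le\eta^2\|x\|^2$ for every $x$. It acts on matrices column by column, with fresh randomness at each call.

## 2 Related work

### 2.1 Compressed gossip and local training

The communication step of LoDAdaC is CHOCO-Gossip (Koloskova et al., 2019). That scheme was applied to nonconvex SGD by Koloskova et al. (2020), to momentum with local steps by Singh et al. (2021), and to AMSGrad by Liu et al. (2025). The usual analysis, which Liu et al. (2026) follow, couples the squared consensus and compression errors and tunes several Young inequalities until their sum contracts. Toghani and Uribe (2021) analyze a related scheme using $2\times2$ matrices.

We keep the same two errors but compare their norms over the whole run, so no one-round contraction of their sum is needed. This is a small-gain argument, a technique that Nedić et al. (2017) used for gradient tracking.

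### 2.2 Momentum and adaptive steps

Our auxiliary sequence is the standard one for momentum (Ghadimi et al., 2015; Chen et al., 2019), and Liu et al. (2026) use it too. Completing the square is the usual treatment of biased SGD (Ajalloeian and Stich, 2020). We do it in the metric of the mean preconditioner.

It is known that unequal preconditioners can prevent convergence. Chen et al. (2020, Theorem 4.1) show this for naive local AMSGrad with three agents. Our counterexample adapts their construction to the optimizers and horizon-dependent parameters of LoDAdaC. Chen et al. (2023) give a counterexample to DADAM and restore convergence by gossiping second moments. Our repair is their idea, carried out with compression and local steps.

The covariance in (7) below also appears in server-based analyses by J. Liu (2026) and Luo et al. (2026). We know of no earlier correction or second proof of the LoDAdaC theorem. Table 1 compares the two arguments.

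| Step | Liu et al. (2026) | This paper |
|---|---|---|
| Consensus | Two squared recursions, five Young parameters and a Lyapunov function (Lemma A.2) | Two linear inequalities with no free parameter |
| Descent | Separate estimates of steps and inner products (Lemmas A.3–A.6, Theorem A.1) | One completed square |
| Unequal preconditioners | Covariance omitted | Covariance kept as $H$ |

*Table 1: Structure of the two arguments.*

## 3 Decentralized adaptive methods with local training and compression

### 3.1 The algorithmic framework

We first describe communication for an arbitrary sequence of inputs $D^t\in\mathbb R^{d\times n}$. Start from a deterministic matrix $X^0=\underline X^0$ with equal columns. The *gossip recursion* sets $X^{t+1/2}=X^t+D^t$. If $K$ divides $t+1$, it then sets

$$
\underline X^{t+1}=\underline X^t+\mathcal Q[X^{t+1/2}-\underline X^t],\qquad
X^{t+1}=X^{t+1/2}+\gamma\,\underline X^{t+1}(W-I). \tag{1}
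$$

Otherwise it sets $\underline X^{t+1}=\underline X^t$ and $X^{t+1}=X^{t+1/2}$. Since $(W-I)\mathbf 1=0$, step (1) preserves the column mean.

**Algorithm 1 (LoDAdaC).** Fix $\alpha,\gamma,\delta>0$ and $\beta_1\in[0,1)$. Start every agent at $x^0$, with $m_i^{-1}=u_i^{-1}=0$. For $t\in[N]$:

1. Compute $g_i^t$, set $m_i^t=\beta_1m_i^{t-1}+(1-\beta_1)g_i^t$, and update $u_i^t$ by a rule from Table 2.
2. Set the preconditioner $p_i^t=(u_i^{t-1}+\delta)^{-1/2}$.
3. Advance the gossip recursion with input $D^t=-\alpha P^t\circ M^t$.

| Optimizer | Rule (agent index omitted) |
|---|---|
| SGD ($\beta_1=0$), momentum SGD | $u^t=0$ |
| AMSGrad | $\hat u^t=\beta_2\hat u^{t-1}+(1-\beta_2)(g^t)^2$, $\ u^t=\max\{u^{t-1},\hat u^t\}$, $\ \hat u^{-1}=0$ |
| Adam | $u^t=\beta_2u^{t-1}+(1-\beta_2)(g^t)^2$ |
| Adam-mini | As Adam, with $(g^t)^2$ averaged over each block of coordinates |
| Averaged AdaGrad | $u^t=\frac1{t+1}\sum_{k=0}^t(g^k)^2$ |

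*Table 2: The six optimizers. AMSGrad allows $\beta_2\in(0,1)$. Adam and Adam-mini require $\sqrt N/(\sqrt N+1)\le\beta_2<1$.*

Write

$$
\mu=(B_\infty^2+\delta)^{-1/2},\qquad \nu=\delta^{-1/2},\qquad \kappa=\frac{\beta_1}{1-\beta_1}.
$$

The moment updates use only convex combinations and maxima. Hence

$$
\|m_i^t\|\le B,\qquad \|m_i^t\|_\infty\le B_\infty,\qquad u_i^t\in[0,B_\infty^2]^d,\qquad p_i^t\in[\mu,\nu]^d. \tag{2}
$$

Liu et al. (2026) fix a constant $\theta>0$ and require

$$
\alpha=\frac{4\theta\sqrt{n(B_\infty^2+\delta)}}{\sqrt{TK}}\le\min\Big\{\frac{\delta}{48L\sqrt{B_\infty^2+\delta}},1\Big\},\qquad
0<\gamma\le\frac{(1-\rho)(1-\eta^2)}{100}. \tag{3}
$$

Their main theorem asserts that Assumptions 1–3 and (3) imply $\mathsf{Err}=O(\mathsf{Rate})$ for every optimizer in Table 2, where

$$
\mathsf{Rate}=\frac{\Delta+1}{\sqrt{nTK}}+\frac n{TK}+\frac{nK\overline C}{T},\qquad
\overline C=\frac{56}{\gamma(1-\rho)}\Big(\frac{80}{\gamma(1-\rho)}+\frac{15}{1-\eta^2}\Big)\frac{B^2}{\delta}. \tag{4}
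$$

There and here, the constants in $O(\cdot)$ depend only on $L,B,B_\infty,d,\delta,\beta_1$ and $\theta$.

### 3.2 Convergence analysis

We bound the consensus error, then the gradient, and then substitute the parameters. The proofs are in Appendix A.

**Lemma 3.1.** *Let Assumption 2 hold and let $0<\gamma\le(1-\rho)(1-\eta)/12$. For any square-integrable inputs, which may depend on the past, the gossip recursion satisfies*

$$
\|X_\perp\|_{\rm av}\le\frac{2K}{\gamma(1-\rho)}\,\|D\|_{\rm av}. \tag{5}
$$

The condition on $\gamma$ follows from (3), because $1-\eta^2\le2(1-\eta)$. In Algorithm 1, (2) gives $\|D^t\|\le\alpha\nu B\sqrt n$. Therefore

$$
\frac1n\|X_\perp\|_{\rm av}^2\le\alpha^2K^2C,\qquad C:=\frac{4B^2}{\delta\gamma^2(1-\rho)^2}\le\frac{\overline C}{1120}. \tag{6}
$$

Two features of the preconditioners enter the gradient bound. The first is their variation in time,

$$
V(P)=\frac1{nN}\sum_{t\in[N]}\mathbb E\|P^t-P^{t-1}\|^2,\qquad P^{-1}:=P^0.
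$$

The second is their covariance with the local gradients,

$$
b^t=\frac1n\sum_{i=1}^n(p_i^t-\bar p^t)\circ\big(\nabla f_i(\bar x^t)-\nabla f(\bar x^t)\big),\qquad H=\|b\|_{\rm av}^2. \tag{7}
$$

Expanding the product gives

$$
\frac1n\sum_{i=1}^n p_i^t\circ\nabla f_i(\bar x^t)=\bar p^t\circ\nabla f(\bar x^t)+b^t. \tag{8}
$$

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\alpha L\nu\le1/2$. In step 2 of Algorithm 1, allow any $p_i^t\in[\mu,\nu]^d$ that are determined before the sampling at iteration $t$. Then*

$$
\begin{aligned}
\|\nabla f(\bar x)\|_{\rm av}^2\le{}&\frac{2\Delta}{\alpha\mu N}+\frac{\alpha L\nu^2B^2}{\mu n}+\frac{2\alpha^2\kappa^2L^2\nu^3B^2}{\mu}\\
&+\frac3{\mu^2}\Big(\frac{\nu^2L^2}{n}\|X_\perp\|_{\rm av}^2+\kappa^2B_\infty^2V(P)+H\Big).
\end{aligned} \tag{9}
$$

The proof uses $\mu$ only as a positive lower bound. Taking $\mu=(B_u+\delta)^{-1/2}$ thus covers any rule with $0\le u_i^t\le B_u$. When $H=0$, each term of (9), after inserting (6), is at most the matching term in Theorem 3.1 of Liu et al. (2026), normalized in the same way.

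**Theorem 3.2 (corrected main theorem).** *Let Assumptions 1–3 and (3) hold. Algorithm 1, with any optimizer in Table 2, satisfies*

$$
\mathsf{Err}\le O(\mathsf{Rate})+3(B_\infty^2+\delta)\,H. \tag{10}
$$

*We have $H=0$, and hence the printed bound $\mathsf{Err}=O(\mathsf{Rate})$, in each of these cases:*

1. *the optimizer is SGD or momentum SGD, and the $f_i$ are arbitrary;*
2. *the optimizer is any of the six, and $f_1=\dots=f_n$ (the noise distributions may differ).*

*In general $H\le\zeta^2/\delta$, where $\zeta^2=\sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$.*

### 3.3 Linear speedup and communication reduction

Take $\gamma$ at its upper limit in (3) and treat $\Delta$ as a constant. If

$$
T=\Omega\Big(\frac{n^3K^3}{(1-\rho)^8(1-\eta^2)^4}\Big),
$$

then $\mathsf{Rate}=O(1/\sqrt{nTK})$. So when $H=0$ and $\epsilon$ is small enough, $O(1/(nK\epsilon^4))$ rounds of compressed messages give $\mathsf{Err}\le\epsilon^2$. The step size $\alpha$ does not depend on $\rho$ or $\eta$. This is the round complexity announced by Liu et al. (2026).

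## 4 Heterogeneous data

The proofs for this section are in Appendix B.

### 4.1 A counterexample to the printed theorem

Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Take $d=1$, $n=3$, exact gradients, and

$$
f_1(x)=\sqrt\delta\,\big(2x+\psi(x)\big),\qquad f_2(x)=f_3(x)=-\sqrt\delta\,x. \tag{11}
$$

These functions are convex, and $f=\sqrt\delta\,\psi/3$. Assumptions 1 and 3 hold with $f^*=0$, $L=\sqrt\delta$ and $B=B_\infty=3\sqrt\delta$.

**Theorem 4.1.** *Fix any $\delta,\theta,\beta_1,K$, any $W$ satisfying Assumption 2, any deterministic compression operator (for example the identity), and any $\gamma$ allowed by (3). Run Algorithm 1 on (11), with $\alpha$ given by the formula in (3), using one of the following:*

- *AMSGrad with any fixed $\beta_2\in(0,1)$;*
- *Adam or Adam-mini with $\beta_2=\sqrt N/(\sqrt N+1)$;*
- *averaged AdaGrad.*

*There is a starting point $x^0$, independent of $T$, such that $|f'(\bar x^t)|^2=\delta/9$ for all $T$ and all $t\in[N]$.*

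For large $T$, all of (3) holds. As $T\to\infty$ we have $\mathsf{Rate}\to0$, while $\mathsf{Err}\ge\delta/9$. This contradicts Theorem 3.2 of Liu et al. (2026).

The gap is in the proofs of their Lemmas A.5 and A.6. Both replace $\nabla f(\bar x^t)$ by $\nabla f_i(\bar x^t)$ inside a weighted average $\frac1n\sum_ip_i^t\circ(\cdot)$. By (8), this replacement changes the average by exactly $b^t$.

### 4.2 Restoring the printed rate

**Algorithm 2 (LoDAdaC with tracked preconditioners).** Compute $M^t$ and $P^t$ as in Algorithm 1. Run a second gossip recursion with state $Y^t$, initial value $P^0$ and inputs $P^t-P^{t-1}$. Let $\widehat P^t$ be $Y^t$ with every entry clipped to $[\mu,\nu]$. Update the models with input $-\alpha\widehat P^t\circ M^t$.

All entries of $P^0$ equal $\nu$, so this initial value is admissible. Each agent sends two compressed vectors per round instead of one. The clipping uses only $\delta$ and $B_\infty$, which (3) already requires.

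**Theorem 4.2.** *Let Assumptions 1–3 and (3) hold. Algorithm 2, with any optimizer in Table 2, satisfies $\mathsf{Err}=O(\mathsf{Rate})$.*

## 5 Conclusions and discussions

The analysis of LoDAdaC reduces to an input–output bound for gossip and a descent inequality for biased steps. These give the published rate whenever the covariance (7) vanishes. For adaptive steps on unequal objectives the published rate can fail, and gossiping the preconditioners restores it. Like the original analysis, ours assumes bounded gradients. We have not compared the two algorithms experimentally.

## Appendix A: Convergence analysis

### A.1 Proof of Lemma 3.1

Put $s=1-\rho$. Let $Z_r=X^{rK-1/2}$ be the state just before the $r$-th exchange, with $Z_0=X^0$. Define

$$
E_r=Z_r-\underline X^{rK},\qquad S_r=\sum_{k\in[K]}\|D^{rK+k}\|.
$$

Then $Z_{0,\perp}=E_0=0$. Assumption 2 gives $J(W-I)=(W-I)J=0$ and $\|W-I\|_2\le2$. So (1) reads

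$$
X^{rK}=Z_r+\gamma(Z_{r,\perp}-E_r)(W-I), \tag{12}
$$

and this also holds for $r=0$.

*Consensus error.* Multiplying (12) by $I-J$ gives

$$
X^{rK}_\perp=Z_{r,\perp}\big((1-\gamma)I+\gamma(W-J)\big)-\gamma E_r(W-I).
$$

Until the next exchange, the state moves by at most $S_r$. Hence

$$
A_r:=(1-\gamma s)\|Z_{r,\perp}\|+2\gamma\|E_r\|+S_r \tag{13}
$$

bounds both $\|Z_{r+1,\perp}\|$ and every $\|X_\perp^{rK+k}\|$ with $k\in[K]$.

*Compression error.* The next exchange compresses $R_r=Z_{r+1}-\underline X^{rK}$ and leaves the error $E_{r+1}=R_r-\mathcal Q[R_r]$. Definition 1.1 and (12) give

$$
\mathbb E\|E_{r+1}\|^2\le\eta^2\,\mathbb E\|R_r\|^2,\qquad
\|R_r\|\le\|E_r\|+2\gamma\|Z_{r,\perp}\|+2\gamma\|E_r\|+S_r. \tag{14}
$$

*Combining the two.* Take norms over $r\in[T]$ and set

$$
a=\|A\|_{\rm av},\qquad e=\|E\|_{\rm av},\qquad q=2\gamma e+\|S\|_{\rm av}.
$$

These are finite, by induction on $r$ in (13) and (14). Since $Z_{0,\perp}=E_0=0$, shifting the index gives $\|Z_\perp\|_{\rm av}\le a$ and $e\le\eta\|R\|_{\rm av}$. The triangle inequality now turns (13) and (14) into

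$$
a\le(1-\gamma s)a+q,\qquad e\le\eta\,(e+2\gamma a+q).
$$

The first inequality gives $a\le q/(\gamma s)$. The second then gives $(1-\eta)e\le3q/s$. As $\gamma\le s(1-\eta)/12$, we obtain $2\gamma e\le q/2$, that is, $q\le2\|S\|_{\rm av}$.

Finally, $\|S\|_{\rm av}\le K\|D\|_{\rm av}$ by Cauchy–Schwarz. Thus

$$
\|X_\perp\|_{\rm av}\le a\le\frac{2K}{\gamma s}\|D\|_{\rm av}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.1

Let $v^t=\frac1n\sum_ip_i^t\circ m_i^t$, so that $v^{-1}=0$, $\|v^t\|\le\nu B$ and $\bar x^{t+1}=\bar x^t-\alpha v^t$. Set $z^t=\bar x^t-\alpha\kappa v^{t-1}$. Then $z^0=x^0$. Since $(1+\kappa)m_i^t=g_i^t+\kappa m_i^{t-1}$,

$$
z^{t+1}=z^t-\alpha w^t,\qquad
w^t=\frac1n\sum_i\big[p_i^t\circ g_i^t+\kappa(p_i^t-p_i^{t-1})\circ m_i^{t-1}\big].
$$

Fix $t$ and write $c=\nabla f(\bar x^t)$ and $h=\mathbb E_t[w^t]$. Given the past, only the $g_i^t$ are random in $w^t$, and they are independent. Therefore

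$$
\mathbb E_t\|w^t\|^2\le\|h\|^2+\nu^2B^2/n.
$$

By (8), $h=\bar p^t\circ c+\varepsilon^t$, where

$$
\varepsilon^t=\frac1n\sum_ip_i^t\circ\big(\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)\big)+\frac\kappa n\sum_i(p_i^t-p_i^{t-1})\circ m_i^{t-1}+b^t.
$$

Jensen's inequality, smoothness and (2) give

$$
\|\varepsilon\|_{\rm av}^2\le3\Big(\frac{\nu^2L^2}n\|X_\perp\|_{\rm av}^2+\kappa^2B_\infty^2V(P)+H\Big). \tag{15}
$$

Since $\|c-\nabla f(z^t)\|\le\alpha\kappa L\nu B$, Young's inequality gives

$$
\langle c-\nabla f(z^t),h\rangle\le\alpha^2\kappa^2L^2\nu^3B^2+\frac{\|h\|^2}{4\nu}.
$$

Using this, smoothness and $\alpha L/2\le1/(4\nu)$, we get

$$
\begin{aligned}
\frac{\mathbb E_tf(z^{t+1})-f(z^t)}\alpha
&\le-\langle\nabla f(z^t),h\rangle+\frac{\alpha L}2\,\mathbb E_t\|w^t\|^2\\
&\le-\langle c,h\rangle+\frac{\|h\|^2}{2\nu}+\alpha^2\kappa^2L^2\nu^3B^2+\frac{\alpha L\nu^2B^2}{2n}.
\end{aligned} \tag{16}
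$$

The coordinates $\bar p_j$ of $\bar p^t$ lie in $[\mu,\nu]$. Completing the square in each coordinate yields

$$
-\langle c,h\rangle+\frac{\|h\|^2}{2\nu}
\le\sum_{j=1}^d\frac{(h_j-\bar p_jc_j)^2-\bar p_j^2c_j^2}{2\bar p_j}
\le\frac{\|\varepsilon^t\|^2}{2\mu}-\frac\mu2\|c\|^2.
$$

Insert this in (16), take expectations and average over $t\in[N]$. The left side telescopes to at least $-\Delta/(\alpha N)$. Multiplying by $2/\mu$ and applying (15) gives (9). $\blacksquare$

### A.3 Proof of Theorem 3.2

We first show that $V(P)=O(1/N)$. Fix an agent and a coordinate. There are two cases.

- **SGD, momentum SGD and AMSGrad.** Here $p^t$ is nonincreasing in $[0,\nu]$. Its squared increments therefore sum to at most $\nu^2$.
- **Adam, Adam-mini and averaged AdaGrad.** Here $|u^t-u^{t-1}|\le\lambda_tB_\infty^2$, with $\lambda_t=1-\beta_2\le N^{-1/2}$ or $\lambda_t=1/(t+1)$. In both cases $\sum_{t\in[N]}\lambda_t^2\le2$. The map $u\mapsto(u+\delta)^{-1/2}$ is $(\nu^3/2)$-Lipschitz on $u\ge0$. The squared increments of $p^t$ therefore sum to at most $\nu^6B_\infty^4/2$.

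Summing over coordinates gives

$$
V(P)\le\frac dN\max\{\nu^2,\ \nu^6B_\infty^4/2\}. \tag{17}
$$

Condition (3) implies $\alpha L\nu\le1/48$, so both (6) and (9) apply. It also gives

$$
\alpha\mu N=4\theta\sqrt{nN},\qquad \frac\alpha n=O\Big(\frac1{\sqrt{nN}}\Big),\qquad
\alpha^2=O\Big(\frac nN\Big),\qquad \alpha^2K^2C=O\Big(\frac{nK\overline C}T\Big). \tag{18}
$$

Adding (6) to (9) and substituting (6), (17) and (18) proves (10).

In case 1, every $p_i^t$ equals $\nu\mathbf 1$, so the first factor in (7) vanishes. In case 2, the second factor vanishes. In general $\|p_i^t-\bar p^t\|_\infty\le\nu$, and Jensen's inequality gives $\|b^t\|^2\le\nu^2\zeta^2$. $\blacksquare$

## Appendix B: Proofs for heterogeneous data

### B.1 Proof of Theorem 4.1

First run the algorithm with the gradients frozen at $(g_1,g_2,g_3)=\sqrt\delta\,(3,-1,-1)$. These are the true gradients whenever $x_1^t\ge1$. It suffices to choose $x^0$ so that the frozen run has $x_1^t\ge1$ and $\bar x^t\ge1$ for all $t\in[N]$. By induction it is then the true run, and $f'(\bar x^t)=\sqrt\delta/3$ throughout.

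In the frozen run, $m_i^t=(1-\beta_1^{t+1})g_i$ and $u_i^{t-1}=\omega_tg_i^2$. Here $\omega_t=\min\{t,1\}$ for averaged AdaGrad, and $\omega_t=1-\beta_2^t$ for the other three optimizers. Consequently

$$
\bar x^{t+1}-\bar x^t=\frac{\alpha(1-\beta_1^{t+1})}3\Big(\frac2{\sqrt{\omega_t+1}}-\frac3{\sqrt{9\omega_t+1}}\Big).
$$

This increment is always at least $-\alpha$, and it is nonnegative when $\omega_t\ge5/27$.

Let $\tau=1$ for averaged AdaGrad and $\tau=\lceil1/(1-\beta_2)\rceil$ otherwise. For $t\ge\tau$ we have $\omega_t\ge1-\exp(-1)>5/27$. Hence $\bar x^t\ge x^0-\alpha\tau$ for all $t$.

The frozen run is deterministic and satisfies (2), so (6) applies to it and gives

$$
|x_1^t-\bar x^t|\le\sqrt N\,\|X_\perp\|_{\rm av}\le\alpha K\sqrt{3NC}\qquad(t\in[N]).
$$

Now $\alpha\sqrt N=4\theta\sqrt{30\delta}$ does not depend on $T$, and $\tau$ is either constant or at most $\sqrt N+2$. Thus

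$$
x^0=1+\sup_{T\ge1}\big(\alpha\tau+\alpha K\sqrt{3NC}\big)
$$

is finite and has the required property. $\blacksquare$

### B.2 Proof of Theorem 4.2

The matrix $\widehat P^t$ has entries in $[\mu,\nu]$ and is determined before the sampling at iteration $t$. So (6) and (9) hold with $\widehat P$ in place of $P$, including in the definition of $H$. By (18), it remains to show that $H$ and $V(\widehat P)$ are $O(\mathsf{Rate})$.

Put $\Gamma=2K/(\gamma(1-\rho))\ge1$. Lemma 3.1, applied to the second recursion, gives

$$
\frac1n\|Y_\perp\|_{\rm av}^2\le\Gamma^2V(P).
$$

For any matrix $A$, the number $\|A_\perp\|$ is its distance to the matrices with equal columns. Clipping is nonexpansive and preserves equality of columns, so $\|\widehat P_\perp^t\|\le\|Y_\perp^t\|$. The entries of $\nabla f_i-\nabla f$ are at most $2B_\infty$ in absolute value. Thus (7) gives

$$
H\le\frac{4B_\infty^2}n\|\widehat P_\perp\|_{\rm av}^2\le4B_\infty^2\Gamma^2V(P).
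$$

Communication preserves the column mean. Hence, for $t\ge1$,

$$
Y^t-Y^{t-1}=Y_\perp^t-Y_\perp^{t-1}+(P^{t-1}-P^{t-2})J.
$$

Nonexpansiveness and the triangle inequality give

$$
V(\widehat P)\le V(Y)\le(2\Gamma+1)^2V(P)\le9\Gamma^2V(P).
$$

The bound (17) holds for any gradient sequence bounded by $B_\infty$, so it applies to this run. Since $\Gamma^2=\delta K^2C/B^2$, we conclude that

$$
\Gamma^2V(P)=O(K\overline C/T)=O(\mathsf{Rate}).\qquad\blacksquare
$$
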